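\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Order-preserving estimators: a nonlinear Korovkin theory for nonparametric statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of a distribution function $F$ is order-preserving if raising an observation never lowers an estimated quantile. Random positive linear operators are the linear members of this class. We determine what the whole class can achieve. Three parameters turn out to be as hard as infinitely many: on polynomial distribution functions of degree four, no order-preserving estimator improves on the empirical distribution function to first order, and none estimates the density with mean integrated square error of smaller order than $n^{-4/5}$. On Sobolev balls of order at most two, we find the exact minimax risk for every derivative of $F$, and show that a positive linear operator attains it. In particular, Epanechnikov's estimator is exactly asymptotically minimax among all order-preserving estimators. Finally, no such estimator adapts to unknown smoothness. The loss is a power of $n$, which we find exactly for smoothness at most one.
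\end{abstract}

\section{Introduction}
Positivity gives the Bernstein polynomials and their relatives their preservation properties, and it also limits their accuracy. By Korovkin's theorem \cite{kor}, three test functions govern the convergence of any sequence of positive linear operators.

Adell, Alcal\'a and Sang\"uesa \cite{aas,aas2} have placed Bernstein estimators (cf. Vitale \cite{vit} and Babu et al. \cite{bcc}) and kernel estimators (cf. Rosenblatt \cite{ros}) in a single scheme, in which a positive linear operator $L_m$ acts on the empirical distribution function $Y_n$. Their results raise three questions.
\begin{enumerate}[(i)]
\item At the uniform distribution, the Bernstein estimator of degree two satisfies the Dvoretzky-Kiefer-Wolfowitz (D-K-W) inequality \cite{dkw,mas} with exponent $8$ instead of $2$. On how large a model can a gain over $Y_n$ survive?
\item The rates stop improving once the function being estimated has two derivatives. Can this saturation be avoided?
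\item The parameter $m$ depends on the unknown smoothness of $F$. Can the data supply it?
\end{enumerate}

The usual remedies are parametric fitting, bias correction and data-driven smoothing. One may hope that they only require giving up linearity. What remains of positivity for a nonlinear estimator $T$ is the implication
\begin{equation}\label{op}
Y_n\le \widetilde Y_n\quad\Longrightarrow\quad T(Y_n)\le T(\widetilde Y_n),
\end{equation}
which says that larger data never produce a smaller estimated quantile.

In this paper, we answer the three questions assuming (\ref{op}) alone. The estimator may be nonlinear, randomized, and designed for the model at hand. Let $\mathcal P_4$ be the three-parameter family of polynomial distribution functions of degree at most $4$ on $[0,1]$, and let $B$ be a Brownian bridge. Every order-preserving sequence $T_n$ satisfies (see Theorems \ref{tkor} and \ref{tsat})
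\begin{equation}\label{i1}
\liminf_{n\to\infty}\sqrt n\sup_{F\in\mathcal P_4}E_F\|T_n-F\|\ge E\|B\|,\qquad
\sup_{F\in\mathcal P_4}E_F\int_0^1(T_n'-F')^2\ge c\,n^{-4/5}.
\end{equation}
The first bound is attained by $Y_n$, and the order of the second by a kernel estimator, neither of which uses the model. Over a Sobolev ball, we have the exact result (see Theorem \ref{tpin} and Corollary \ref{cpin})
\begin{equation}\label{i2}
\inf_{T}\ \sup_{\|F'''\|_2^2\le Q}E_F\int_{\RR}(T'-F')^2=(1+o(1))\,\frac34\Big(\frac{Q}{15}\Big)^{1/5}n^{-4/5},
\end{equation}
the infimum being over all order-preserving estimators. This is the risk of Epanechnikov's estimator. Finally, an order-preserving estimator having the minimax rate on a H\"older ball converges no faster on the linear densities than on the whole ball (see Theorem \ref{tada}). Hence, every adaptive choice of a degree or a bandwidth violates (\ref{op}).

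The closest earlier results known to us are either deterministic or restricted to estimators of a prescribed form. Gal and Niculescu \cite{gn} extended Korovkin's theorem to a class of monotone sublinear operators, and Harten et al. \cite{hhl} proved an accuracy barrier for nonlinear monotone difference schemes. Epanechnikov \cite{epa} optimized over nonnegative kernels, and Sacks and Ylvisaker \cite{sy} obtained the same kernel from a pointwise minimax problem for kernel estimators. Tsybakov \cite[Chap.~1]{tsy} explains why optimality among nonnegative kernels is, by itself, a weak statement. Hall and M\"uller \cite{hm} studied order preservation and boundary bias in regression. Feng et al. \cite{fkxs} found the most efficient convex $M$-estimator by projecting the score onto the monotone functions. Our Theorem \ref{teff} gives a bound of this type for arbitrary order-preserving estimators.

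Section \ref{sdef} attaches a positive linear operator to each order-preserving estimator. Section \ref{seff} deals with $F$, Sections \ref{ssat} and \ref{spin} with its derivatives, and Section \ref{sada} with adaptation. Section \ref{scon} collects the conclusions. The results in Sections \ref{seff}--\ref{sada} are proved in Appendix \ref{app}.

\section{Order-preserving estimators and their linear parts}\label{sdef}
Let $X_1,\dots,X_n$ be independent, with distribution function $F$. We write $\|\cdot\|$ for the supremum norm and $F^\star$ for the quantile function, and set $\sigma^2(x)=(x(1-x))_+$. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$ or on the estimator.

\begin{defn}
An estimator is a jointly measurable function $T(x)=T(x;X_1,\dots,X_n,\xi)$ with values in $[0,1]$, where $\xi$ is an auxiliary random variable independent of the sample. It is proper if its paths are distribution functions. It is order-preserving if it is nonincreasing in each $X_i$.
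\end{defn}

\begin{example}[Linear estimators]
The random positive linear operators of \cite{aas} are order-preserving. They include the Bernstein polynomials $B_m(Y_n;x)$ and the Weierstrass-type estimators
\begin{equation}\label{wei}
\frac1n\sum_{i=1}^n \widetilde F\Big(\frac{x-X_i}{h}\Big),\qquad h>0,
\end{equation}
where $\widetilde F$ is a distribution function.
\end{example}

\begin{example}[Nonlinear estimators]
The least concave majorant of $Y_n$, whose derivative is Grenander's estimator, is order-preserving. So are the inverse of a quantile function smoothed with nonnegative weights and the taut string of Section \ref{sada}. The class is closed under pointwise maxima, minima and medians, averaging over resamples, and further positive smoothing.
\end{example}

Given an interval $I$, a class $\mathcal F$ and an integer $k\ge0$, put
\[
R_k(T;\mathcal F)=\sup_{F\in\mathcal F}E_F\int_I\big(T^{(k)}-F^{(k)}\big)^2 .
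\]
For $k\ge1$, the integral is taken to be infinite unless $T^{(k-1)}$ is locally absolutely continuous on $I$. If $F$ is concentrated on $[a,b]$, then $T-F$ is nonnegative at $a$ and nonpositive at $b$, so that
\begin{equation}\label{poin}
\sup_{[a,b]}|T-F|\le\int_a^b|T'-F'|.
\end{equation}
Let $T$ be order-preserving. Writing $X_i=F^\star(U_i)$ with $U_i$ uniform, we see that
\begin{equation}\label{comp}
F\le G\quad\Longrightarrow\quad T(x)\text{ is stochastically smaller under $F$ than under $G$.}
\end{equation}

Now let $F_\theta=F_0+\sum_{j=1}^d\theta_jg_j$, where $F_0$ has a density and the $g_j$ are Lipschitz with compact support. Let $\Pi$ be a Lipschitz probability density on $\RR^d$ with compact support, on which $F_\theta$ is a distribution function, and put $S_j=\partial_j\Pi/\Pi$. We write $\E$ for the expectation when $\theta$ is drawn from $\Pi$ and the sample from $F_\theta$. Define
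\[
\phi(x,y)=\sum_{i=1}^n\E\,T(x;X_1,\dots,X_{i-1},y,X_{i+1},\dots,X_n,\xi).
\]
This function is bounded and nonincreasing in $y$. Thus, $\nu_x=-d_y\phi(x,\cdot)$ is a finite positive measure, and
\[
L(g;x)=\int g\,d\nu_x=\int\phi(x,y)g'(y)\,dy
\]
is a positive linear operator on the Lipschitz functions with compact support. We call it the linear part of $T$. The next lemma combines the integration by parts behind the van Trees inequality (cf. Gill and Levit \cite{gl}) with H\'ajek's projection (cf. \cite[Chap.~11]{vdv}).

\begin{lem}\label{llin}
We have
\begin{equation}\label{bias}
L(g_j;x)-g_j(x)=-\E\big[(T(x)-F_\theta(x))S_j\big].
\end{equation}
Assume further that $F_\theta'\ge c_0>0$ on a compact interval $I$ for $\theta$ in the support of $\Pi$, and that $\E\int_I(T^{(k)})^2<\infty$. Let $\phi_0(x,y)=\phi(x,y)-|I|^{-1}\int_I\phi(x,z)\,dz$. Then,
\begin{equation}\label{var}
\frac{c_0}{n}\iint_{I^2}(\partial_x^k\phi_0)^2\le\E\int_I\big(T^{(k)}-E_\theta T^{(k)}\big)^2 .
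\end{equation}
Moreover, $|\phi_0(x,y)|\le\nu_x(I)$ for $y\in I$.
\end{lem}

\begin{proof}
The function $\theta\mapsto E_\theta T(x)$ is a polynomial. By the product rule, the $\Pi$-average of its $j$-th partial derivative is $L(g_j;x)$. Integration by parts in $\theta$ gives (\ref{bias}).

Regard $T^{(k)}$ as a random element of $L^2(I)$, and let $s_i(y)=E_\theta[T^{(k)}\mid X_i=y]$. By orthogonal projection and the Cauchy-Schwarz inequality,
\[
\operatorname{Var}_\theta T^{(k)}\ge\sum_i\operatorname{Var}_\theta s_i(X_1)\ge\frac1n\operatorname{Var}_\theta\sum_is_i(X_1)\ge\frac{c_0}n\min_{a\in L^2(I)}\int_I\Big\|\sum_is_i(y)-a\Big\|_2^2dy .
\]
The $\Pi$-average of $\sum_is_i(y)$ is $\partial_x^k\phi(\cdot,y)$, so Jensen's inequality gives (\ref{var}). The last assertion holds because $\phi(x,\cdot)$ oscillates by at most $\nu_x(I)$ on $I$.
\end{proof}

\section{Efficiency bounds for $F$}\label{seff}
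In this section, $(F_\theta)$ is any $d$-parameter family that is differentiable in quadratic mean at an interior point $\theta=0$, with score $s$ and with $F_0$ continuous. Let $H$ be the space of absolutely continuous functions on $[0,1]$ vanishing at both endpoints, with norm $\|h\|_H=\|h'\|_2<\infty$. The tangent space $\mathcal G\subset H$ consists of the functions
\[
g_a(u)=\int_0^ua\cdot s(F_0^\star(z))\,dz,\qquad a\in\RR^d,
\]
so that $\sqrt n(F_{a/\sqrt n}-F_0)\to g_a\circ F_0$. For $u\in(0,1)$, define
\begin{equation}\label{dV}
V(u)=\sup\big\{g(u)_+^2:\ g\in\mathcal G,\ g\le h\text{ for some $h\in H$ with }\|h\|_H\le1\big\}.
\end{equation}
Requiring $g=h$ would give the Cram\'er-Rao bound. Hence $V(u)$ lies between that bound and the nonparametric variance $u(1-u)$. Fix any $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$.

\begin{thm}\label{teff}
Let $u=F_0(x)\in(0,1)$. For any order-preserving $T_n$ and any $\lambda>0$,
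\[
\liminf_{n\to\infty}\sup_{|\theta|\le\delta_n}P_\theta\big(\sqrt n\,|T_n(x)-F_\theta(x)|>\lambda\big)\ge P\big(|N(0,V(u))|>\lambda\big).
\]
Conversely, there is an order-preserving $T_n(x)$, depending on $F_0$, such that $\sqrt n(T_n(x)-F_\theta(x))$ converges in law to $N(0,V(u))$ under $\theta=a/\sqrt n$, for every $a$.
\end{thm}

We say that the family has the \emph{Korovkin property} if, for each $u\in(0,1)$, there are $e,q\in\mathcal G$ such that $e(u)>0$, $q(u)=0$, $q>0$ elsewhere on $(0,1)$, and $e/q$ is bounded near $0$ and $1$.

\begin{thm}\label{tkor}
Under the Korovkin property, $V(u)=u(1-u)$ for all $u$, and every order-preserving sequence satisfies
\[
\liminf_{n\to\infty}\sqrt n\sup_{|\theta|\le\delta_n}E_\theta\|T_n-F_\theta\|\ge E\|B\|.
\]
In particular, if $P_\theta(\|T_n-F_\theta\|>\delta)\le Ce^{-\kappa n\delta^2}$ for all $n$, all $\delta>0$ and all $\theta$ near $0$, then $\kappa\le2$.
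\end{thm}

The family $\mathcal P_4$ has this property at the uniform distribution, with $e=\sigma^2$ and $q=(\cdot-u)^2\sigma^2$. Three parameters are needed. For polynomials of degree at most $2$, $3$ and $4$, the Cram\'er-Rao bounds at $u=1/2$ are $3/16$, $3/16$ and $55/256$. The first two are attained by a decreasing function of the sample mean, so that $V(1/2)$ equals $3/16$, $3/16$ and $1/4$, respectively.

Another example is the generalized extreme value family with shape parameter $\tau>-1/2$, which is differentiable in quadratic mean (cf. B\"ucher and Segers \cite{bs}). In the variable $y=-\log(-\log u)$, its tangent space is a positive function times the span of $1,e^{\tau y},ye^{\tau y}$, or of $1,y,y^2$ if $\tau=0$. For $\tau\ne0$ and a given point $y_0$, we may take, up to that factor,
\[
e=e^{\tau y},\qquad q=e^{\tau y}\big(e^{-\tau(y-y_0)}-1+\tau(y-y_0)\big).
\]
Thus, any method of fitting this model that gains efficiency over $Y_n$ must sometimes lower an estimated quantile when an observation is raised.

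\section{Saturation for $F^{(k)}$}\label{ssat}
Let $k\ge1$. Consider a family $\mathcal K$ of distribution functions of the form
\[
F_\theta(x)=F_0(x)+(\theta_1+\theta_2x+\theta_3x^2)w(x),\qquad|\theta|\le\delta,
\]
where $F_0$ has a density and $w\ge0$ is Lipschitz with compact support. Let $I$ be a compact interval on which $F_0$ and $w$ are of class $C^k$, $w>0$, and $F'_\theta\ge c_0>0$. Risks are computed on $I$.

\begin{thm}\label{tsat}
There is $c>0$ such that every order-preserving estimator with $R_0(T;\mathcal K)\le c$ satisfies
\begin{equation}\label{unc}
R_0(T;\mathcal K)^{(2k-1)/4}\,R_k(T;\mathcal K)\ge\frac cn .
\end{equation}
Consequently, every order-preserving estimator satisfies $R_0(T;\mathcal K)+R_k(T;\mathcal K)\ge c\,n^{-4/(2k+3)}$.
\end{thm}

Taking $F_0$ uniform and $w=\sigma^2$, and using (\ref{poin}), we get the second bound in (\ref{i1}). For this family, estimator (\ref{wei}) with a smooth, symmetric, compactly supported kernel has $R_0\le C(h^4+n^{-1})$ and $R_k\le C(h^4+n^{-1}h^{1-2k})$. Hence (\ref{unc}) is sharp throughout the range $n^{-1/4}\le h\le n^{-1/(2k+3)}$.

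Again, the third parameter is essential. Suppose that $\theta_3=0$, and let $l$ be the linear function interpolating $(Y_n-F_0)/w$ at the endpoints of $I$. Then $F_0+wl$ is unbiased and order-preserving on $I$, and has $R_k=O(1/n)$. For small $\delta$, this remains true after a smooth truncation to $[0,1]$.

If $T$ satisfies an inequality of D-K-W type on $\mathcal K$, with any constants, then $R_0=O(1/n)$, and (\ref{unc}) gives
\[
R_1\ge c\,n^{-3/4},\qquad R_2\ge c\,n^{-1/4},\qquad R_3\ge c\,n^{1/4}.
\]
The Bernstein estimator of degree $m\sim n^{1/2}$, selected in \cite{aas} for smooth $F$, has $R_1$ of order $n^{-3/4}$. No order-preserving estimator with a confidence band of that kind does better. For kernel estimators, the conflict between estimating $F$ and $F'$ was pointed out by Hjort and Walker \cite{hw} and by Bickel and Ritov \cite{br}.

\section{Exact minimax risk for $F^{(k)}$}\label{spin}
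Let $k\ge1$, $\beta>0$, $Q>0$ and $I=\RR$. With $\widehat\mu(t)=\int e^{-itx}d\mu(x)$, put
\[
|G|_\beta^2=\frac1{2\pi}\int|t|^{2k+2\beta-2}\,|\widehat{dG}(t)|^2dt,
\]
which equals $\|G^{(k+\beta)}\|_2^2$ for integer $\beta$. Let $\mathcal S_\beta$ be the set of distribution functions with $|F|^2_\beta\le Q$. Denote by $M_n^+$ the infimum of $R_k(T;\mathcal S_\beta)$ over all proper order-preserving estimators, and by $M_n$ the minimax risk over all $L^2$-valued estimators of $F^{(k)}$. Set
\[
h=(nQ)^{-1/(2\beta+2k-1)},\qquad\varepsilon_n=Qh^{2\beta}=\frac1{nh^{2k-1}},
\]
\[
J(\psi)=\sup_{t\ne0}\frac{|1-\psi(t)|^2}{|t|^{2\beta}}+\frac1{2\pi}\int|t|^{2k-2}|\psi(t)|^2dt .
\]
Let $\gamma^+$ be the infimum of $J$ over all characteristic functions, and $\gamma$ its infimum over all measurable functions.

\begin{thm}\label{tpin}
If $0<\beta\le2$, then $M_n^+=(\gamma^++o(1))\,\varepsilon_n$, and this risk is attained by a random positive linear operator of the form (\ref{wei}). If $\beta>2$, then $M_n^+$ has exact order $n^{-4/(2k+3)}$.
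\end{thm}

Without the order constraint, we have
\begin{equation}\label{pins}
M_n=(\gamma+o(1))\,\varepsilon_n,\qquad\beta>0.
\end{equation}
This is Pinsker's bound \cite{pin}, carried over to densities by Efromovich and Pinsker \cite{ep} and Schipper \cite{sch}. It also follows from the proof of Theorem \ref{tpin}. The comparison gives the exact price of order preservation.

\begin{cor}\label{cpin}
The ratio $M_n^+/M_n$ tends to $1$ if $\beta\le1$, to a limit in $(1,\infty)$ if $1<\beta\le2$, and to infinity as a power of $n$ if $\beta>2$. If $\beta=2$ and $k=1,2,3$, an optimal $\widetilde F$ in (\ref{wei}) has density proportional to $(a^2-u^2)_+^k$, for some $a>0$.
\end{cor}

These are the Epanechnikov, biweight and triweight kernels. For $k=1$ and $\beta=2$, we have $\gamma^+=\frac34\,15^{-1/5}\approx0.436$, which gives (\ref{i2}), whereas $\gamma=5(2/(15\pi))^{4/5}\approx0.399$.

\section{Unknown smoothness}\label{sada}
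Let $I=[0,1]$ and $Q\ge2$. For $\beta>0$, let $r$ be the largest integer below $\beta$. The H\"older norm of $f$ is the maximum of $\|f\|,\dots,\|f^{(r)}\|$ and the H\"older constant of order $\beta-r$ of $f^{(r)}$. Let $\mathcal H_\beta$ be the set of distribution functions on $[0,1]$ whose densities have H\"older norm at most $Q$. Each $\mathcal H_\beta$ contains the following family with linear densities:
\[
\mathcal L=\{x+\theta\sigma^2(x):\ |\theta|\le1/2\}.
\]

\begin{thm}\label{tada}
For each $\beta>0$ there is $c>0$ such that every order-preserving estimator satisfies
\begin{equation}\label{ada}
R_1(T;\mathcal L)\;R_1(T;\mathcal H_\beta)^{1+1/\beta}\ge\frac c{n^2}.
\end{equation}
In particular, if $R_1(T_n;\mathcal H_\alpha)=O(n^{-2\alpha/(2\alpha+1)})$ and $\beta\le\alpha$, then
\begin{equation}\label{front}
\liminf_{n\to\infty}n^{p(\alpha,\beta)}R_1(T_n;\mathcal H_\beta)>0,\qquad p(\alpha,\beta)=\frac{2\beta(1+\alpha)}{(1+\beta)(1+2\alpha)} .
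\end{equation}
\end{thm}

For $\beta<\alpha$, we have $p(\alpha,\beta)<2\beta/(2\beta+1)$. No order-preserving estimator is therefore rate optimal for two different degrees of smoothness. By (\ref{ada}), allowing logarithmic factors does not help. In contrast, unrestricted estimators adapt at no cost under integrated loss (cf. Efromovich \cite{efr}), and pay only a logarithm under pointwise loss (cf. Brown and Low \cite{bl}).

To see that (\ref{front}) is sharp, let $n\le2^N<2n$. Let $\overline Y_n$ be the polygon joining $(0,0)$ to $(1,1)$ that interpolates $Y_n$ at the interior points $l2^{-N}$. The taut string $T_A$ (cf. Davies and Kovac \cite{dk}) is the minimizer of $\int_0^1(T')^2$ subject to $T(0)=0$, $T(1)=1$ and $\|T-\overline Y_n\|\le A$.

\begin{thm}\label{ttaut}
The estimator $T_A$ is proper and order-preserving. If $0<\beta\le1$ and $n^{-1}\le A\le n^{-1/2}$, then
\[
R_1(T_A;\mathcal H_\beta)\le C\big(A^{2\beta/(1+\beta)}+(nA)^{-2}\big).
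\]
Thus, if $\alpha\le1$ and $A=n^{-(1+\alpha)/(1+2\alpha)}$, then $R_1(T_A;\mathcal H_\beta)=O(n^{-p(\alpha,\beta)})$ for every $\beta\le\alpha$.
\end{thm}

Here, nonlinearity does help. Take an estimator with the optimal rate $n^{-2/3}$ on $\mathcal H_1$. On $\mathcal H_{1/2}$, a kernel estimator with a fixed bandwidth has rate $n^{-1/3}$, the best order-preserving estimator has rate $n^{-4/9}$, and the minimax rate is $n^{-1/2}$. We do not know whether (\ref{front}) is sharp for $1<\alpha\le2$.

\section{Conclusions}\label{scon}
The following statements cover all order-preserving estimators, linear or not.
\begin{enumerate}[(a)]
\item The Cram\'er-Rao bound for $F(x)$ is replaced by (\ref{dV}). Under the Korovkin property, for which three parameters suffice, $Y_n$ is asymptotically minimax and the D-K-W exponent $2$ cannot be improved.
\item The saturation rate $n^{-4/(2k+3)}$ comes from order preservation rather than from linearity, and it already holds on a three-parameter family.
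\item Up to the saturation order, random positive linear operators are exactly asymptotically minimax on Sobolev balls. Order preservation costs nothing if and only if $\beta\le1$.
\item Adaptation costs a power of $n$. For smoothness at most one, the taut string pays the least possible price.
\end{enumerate}

\appendix
\section{Appendix. Proofs}\label{app}
We begin with the setting of Section \ref{seff}. On a probability space $(\Omega,P_0)$ carrying a Brownian bridge $B$, let $P_h$, $h\in H$, be the measure with density $\exp(\int h'dB-\|h\|_H^2/2)$. The next lemma says that the Hunt-Stein averaging used in local minimax theory respects the order. Le Cam's third lemma is used as in \cite[Chaps.~6 and 7]{vdv}.

\begin{lem}\label{llim}
Let $T_n$ be order-preserving, let $u_i=F_0(x_i)$, $i\le p$, and let $\ell:[-\infty,\infty]^p\to[0,\infty]$ be lower semicontinuous. There is a random vector $Z\in[-\infty,\infty]^p$, defined jointly with $B$, with the following properties.
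\begin{enumerate}[(i)]
\item If $h\le\widetilde h$, then $Z_i$ is stochastically smaller under $P_h$ than under $P_{\widetilde h}$.
\item For $g\in\mathcal G$, the law of $Z_i-g(u_i)$ under $P_g$ does not depend on $g$.
\item $E_0\ell(Z)\le\rho:=\liminf_n\sup_{|\theta|\le\delta_n}E_\theta\,\ell\big((\sqrt n(T_n-F_\theta)(x_i))_{i\le p}\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Pass to a subsequence realizing $\rho$. Let $Z_n=(\sqrt n(T_n-F_0)(x_i))_{i\le p}$, and let $B_n$ be the empirical process of the variables $F_0(X_j)$. Under $F_0$, along a further subsequence, $(Z_n,B_n)$ converges in law to some $(Z^\circ,B)$. Since step functions are dense in $L^2$, the convergence is joint with that of $\int h'dB_n$ to $\int h'dB$. By Le Cam's third lemma, under local alternatives with score $h'\circ F_0$, the law of $Z_n$ tends to that of $Z^\circ$ under $P_h$.

For bounded $h'$, take the alternatives $F_0+n^{-1/2}h\circ F_0$. Then (\ref{comp}) gives (i) for $Z^\circ$. This extends to all of $H$, because polygonal interpolation preserves order and converges in $H$, and $h\mapsto P_h$ is continuous in total variation. Taking instead the alternatives $F_{a/\sqrt n}$, we get $E_{g_a}\ell(Z^\circ-\bar g_a)\le\rho$, where $\bar g_a=(g_a(u_i))_{i\le p}$.

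Draw $a$ uniformly from the ball of radius $r$, and let $(Z^r,B^r)$ have the law of $(Z^\circ-\bar g_a,B-g_a)$ under $P_{g_a}$. By the Cameron-Martin formula, $B^r$ is a Brownian bridge, and tilting by $h$ amounts to replacing $P_{g_a}$ with $P_{g_a+h}$. Hence $Z^r$ satisfies (i) and (iii). For each fixed $g$, it satisfies (ii) up to an error $O(1/r)$ in total variation. Let $(Z,B)$ be a limit in law along a sequence $r\to\infty$. As the law of $B^r$ is fixed, the tilted laws converge too, and (i)--(iii) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teff}]
Apply Lemma \ref{llim} with $p=1$ and $\ell(z)=1_{\{|z|>\lambda\}}$. Let $g\le h$ be as in (\ref{dV}), with $g(u)>0$, and let $t>2\lambda/g(u)$. The total variation distance between $P_{th}$ and $P_0$ is at most $P(|N(0,1)|\le t/2)$. By (ii) and (i),
\[
P_0(Z\ge-\lambda)\le P_{tg}(Z>\lambda)\le P_{th}(Z>\lambda)\le P_0(Z>\lambda)+P(|N(0,1)|\le t/2).
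\]
Optimizing over $t$ and $g$, we get $P_0(|Z|\le\lambda)\le P(|N(0,V(u))|\le\lambda)$. The lower bound now follows from (iii).

For the converse, the functional $\mathsf p(w)=\sqrt{V(u)}\,\inf\{\|h\|_H:h\ge w\}$ is sublinear on $H$, and $g(u)\le\mathsf p(g)$ on $\mathcal G$. By the Hahn-Banach theorem, evaluation at $u$ extends from $\mathcal G$ to a linear functional $\Lambda\le\mathsf p$ on $H$. Then $\Lambda w=\int\varphi w'$, with $\int\varphi=0$ and $\|\varphi\|_2^2\le V(u)$. Since $\mathsf p$ vanishes on nonpositive functions, $\Lambda$ is positive, so $\varphi$ can be taken nonincreasing. Positivity and (\ref{dV}) also give $\|\varphi\|_2^2\ge V(u)$. Let
\[
T_n(x)=F_0(x)+\frac1n\sum_{i=1}^n\varphi(F_0(X_i)),
\]
with $\varphi$ truncated at $\pm n$ and the result truncated to $[0,1]$. Both truncations are inactive with probability tending to $1$. Since $\int\varphi g_a'=g_a(u)$, Le Cam's third lemma gives the stated limit.
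\end{proof}

\begin{proof}[Proof of Theorem \ref{tkor}]
We use Korovkin's sandwich argument. Let $h\in H$ have compact support in $(0,1)$; such functions are dense in $H$. For $\epsilon>0$ and $C$ large,
\begin{equation}\label{sand}
\frac{h(u)-\epsilon}{e(u)}\,e-Cq\le h\le\frac{h(u)+\epsilon}{e(u)}\,e+Cq .
\end{equation}
Indeed, this holds near $u$ by continuity, and elsewhere because $h/q$ and $e/q$ are bounded. The left-hand inequality shows that $V(u)\ge\sup_{\|h\|_H\le1}h(u)^2=u(1-u)$. The assertion on $\kappa$ follows from Theorem \ref{teff} with $u=1/2$ and $\lambda\to\infty$.

Apply Lemma \ref{llim} with $\ell(z)=\max_i|z_i|$. We may assume that $\rho<\infty$, so that $Z$ is integrable. By (\ref{sand}) at $u_i$, together with (i) and (ii), the law of $Z_i-h(u_i)$ under $P_h$ is that of $Z_i$ under $P_0$. By density, this is true for all $h\in H$. Hence
\[
E_h\big[Z_i-B(u_i)-E_0Z_i\big]=0,\qquad h\in H.
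\]
By uniqueness of Laplace transforms, $E_0[Z_i\mid B]=B(u_i)+E_0Z_i$. Jensen's inequality and the symmetry of $B$ give
\[
\rho\ge E_0\max_i|B(u_i)+E_0Z_i|\ge E_0\max_i|B(u_i)|.
\]
It remains to let the points $u_i$ become dense in $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsat}]
We may assume that $R_k<\infty$. Apply Lemma \ref{llin} with a fixed $\Pi$ of finite Fisher information, and put $\epsilon(x)^2=\E(T(x)-F_\theta(x))^2\le1$. By (\ref{bias}), for $x\in I$,
\[
|L(w;x)-w(x)|\le C\epsilon(x),\qquad L\big((\cdot-x)^2w;x\big)\le C\epsilon(x).
\]
Since $L$ is positive, it follows that
\begin{equation}\label{loc}
\nu_x(I)\le C,\qquad L\big(|\cdot-x|\,w;x\big)\le C\sqrt{\epsilon(x)} .
\end{equation}
Fix a smooth probability density $v$ supported in the interior of $I$, and a smooth $\zeta$ supported in $[-1,1]$ such that $\chi=\zeta^{(k-1)}$ satisfies $\chi(0)=1$. For small $h>0$, put
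\[
\Gamma=\iint_{I^2}\phi_0(x,y)\,v(y)\,\frac1h\chi'\Big(\frac{x-y}h\Big)\,dx\,dy .
\]
Integrating by parts $k$ times in $x$ and using (\ref{var}), we get $|\Gamma|\le Ch^{k-1/2}\sqrt{nR_k}$.

On the other hand, let $g_x(y)=v(y)\chi((x-y)/h)$. As $\phi_0$ is bounded, $\Gamma=-\int_IL(g_x;x)\,dx+O(h)$. Since $v/w$ is Lipschitz,
\[
\Big|g_x(y)-\frac{v(x)}{w(x)}w(y)\Big|\le\frac Ch|y-x|\,w(y).
\]
By (\ref{loc}), this gives $|L(g_x;x)-v(x)|\le C\sqrt{\epsilon(x)}/h$, and so $|\Gamma+1|\le C(R_0^{1/4}/h+h)$. Choose $h=DR_0^{1/4}$ with $D$ a large constant. If $R_0$ is small enough, then $|\Gamma|\ge1/2$. The two bounds on $\Gamma$ yield (\ref{unc}), and the last assertion is an immediate consequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tpin}]
Let $\psi$ be the Fourier transform of $d\widetilde F$. By Plancherel's identity, the risk of (\ref{wei}) at $F\in\mathcal S_\beta$ is
\[
\frac1{2\pi}\int|t|^{2k-2}\Big(|1-\psi(ht)|^2|\widehat{dF}(t)|^2+\frac{|\psi(ht)|^2}n\big(1-|\widehat{dF}(t)|^2\big)\Big)dt\le\varepsilon_nJ(\psi).
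\]
For $\beta\le2$, the normal law shows that $\gamma^+<\infty$. A minimizing sequence is tight, because $|1-\psi(t)|\le C|t|^\beta$ along it, so $\gamma^+$ is attained by Fatou's lemma. This proves the upper bound.

Let $\beta\le2$ and $\rho=\liminf M_n^+/\varepsilon_n$. Rescaling the observations shows that $M_n^+/\varepsilon_n$ does not depend on $Q$, so we may take $Q$ as large as we wish. Work along a sequence of order-preserving estimators with $R_k/\varepsilon_n\to\rho$. We show that $\rho\ge\gamma^+$ in four steps.

\emph{Step 1: the prior.} As in \cite{pin}, we use a nearly Gaussian prior. Fix $0<\eta<1/10$, and write $I=[0,1]$ in the four steps. Choose the following smooth functions:
\begin{itemize}
\item a distribution function $F_0$ whose density has compact support and is at least $1-\eta$ on $I$;
\item a compactly supported $g_0\ge0$, positive on $I$, with $|g_0'|\le\eta F_0'$;
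\item a probability density $v$ supported in $(0,1)$, with $\|v\|_2^2\le1+\eta$.
\end{itemize}
Take $Q$ so large that $|F_0|_\beta+|g_0|_\beta\le\eta\sqrt Q$. Let $\mathcal Q$ be the set of continuous $q\ge0$ with compact support in $(0,\infty)$ and $\int q(z)z^{2\beta}dz=1$. Fix $q\in\mathcal Q$, and put
\[
z_j=jh^2,\qquad t_j=jh,\qquad a_j^2=(1-6\eta)\,\varepsilon_nq(z_j)h^2,\qquad g_j(y)=\frac{v(y)e^{it_jy}}{(it_j)^k}.
\]
We keep only those $j\ge1$ with $a_j>0$, for which $t_j$ is of order $1/h$. Define
\[
G=\sum_ja_j\big(\theta_j\operatorname{Re}g_j+\theta_j'\operatorname{Im}g_j\big).
\]
Suppose first that the coefficients are independent standard normal variables. Since $|g_j|_\beta^2=t_j^{2\beta}(\|v\|_2^2+o(1))$, we have $E|G|_\beta^2\le(1-5\eta)Q+o(1)$. Moreover,
\[
a_j|t|^{k+\beta}|\widehat g_j(t)|\le Ch(1+|t-t_j|)^{-2},\qquad\sum_j(1+|t-t_j|)^{-2}\le C/h.
\]
By the Cauchy-Schwarz inequality, $|G|_\beta$ is therefore a Lipschitz function of the coefficients, with constant $O(\sqrt h)$. By Gaussian concentration, $|G|_\beta\le(1-2\eta)\sqrt Q$ with probability tending to $1$.

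The standard deviations of $G'(y)$ and $G''(y)$ are $O(h^\beta)$ and $O(h^{\beta-1})$, uniformly in $y$. Thus, $\|G'\|$ has Lipschitz constant $O(h^\beta)$, and for large $p$
\[
E\|G'\|^p\le p\,E\int_I|G'|^{p-1}|G''|=O(h^{p\beta-1})\to0 .
\]
Consequently, there is a function $\chi$ of the coefficients, with $0\le\chi\le1$, $E\chi^2\to1$ and Lipschitz constant $o(1)$, which vanishes unless $|G|_\beta\le(1-\eta)\sqrt Q$ and $\|G'\|\le\eta$. Its support is compact, since the functions composing $G$ are linearly independent.

Let $\Pi$ be proportional to $\chi^2$ times the Gaussian density, with an additional independent coordinate $\theta_0$ of density $\cos^2(\pi\theta_0/2)$ on $[-1,1]$. On the support of $\Pi$, the function $F_\theta=F_0+\theta_0g_0+G$ belongs to $\mathcal S_\beta$, and $F_\theta'\ge1-3\eta$ on $I$. The score of $\Pi$ in any unit direction of the coordinates $\theta_j,\theta_j'$, $j\ge1$, has second moment at most $(1+2\operatorname{Lip}\chi)^2/E\chi^2=1+o(1)$.

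\emph{Step 2: passage to a filter.} Let $L$ and $\phi_0$ be as in Lemma \ref{llin}. Put $\omega=1_{I^2}\,\partial_x^k\phi_0$ and
\[
\Omega_n(u)=h^k\int v(y)\,\omega(y+hu,y)\,dy .
\]
Define $\Omega_n^*$ in the same way, with $v'$ in place of $v$. Since $\|\Omega_n\|_2^2\le h^{2k-1}\|v\|_2^2\iint\omega^2$, inequality (\ref{var}) gives
\begin{equation}\label{v2}
\E\int_I\big(T^{(k)}-E_\theta T^{(k)}\big)^2\ge(1-4\eta)\,\varepsilon_n\|\Omega_n\|_2^2 .
\end{equation}
Hence $\Omega_n$ is bounded in $L^2$, and so is $\Omega_n^*$. Differentiating (\ref{bias}) and applying Bessel's inequality to the scores, we get
\begin{equation}\label{b2}
(1+o(1))\,\E\int_I\big(E_\theta T^{(k)}-F_\theta^{(k)}\big)^2\ge\sum_{j\ge1}a_j^2\int_I\big|(Lg_j-g_j)^{(k)}\big|^2 .
\end{equation}
As $(Lg_j)^{(k)}(x)=\int\omega(x,y)g_j'(y)\,dy$ on $I$, the last integral is at least
\[
\Big|\int_Ie^{-it_jx}(Lg_j-g_j)^{(k)}(x)\,dx\Big|^2=\Big|(iz_j)^{1-k}\Big(\widehat\Omega_n(z_j)+\frac h{iz_j}\widehat\Omega_n^*(z_j)\Big)-1\Big|^2 .
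\]
The functions $\Omega_n$ and $\Omega_n^*$ vanish for $|u|>1/h$, so the derivatives of their Fourier transforms have $L^2$ norm $O(1/h)$. Replacing these transforms by step functions on the grid $(z_j)$ thus changes them by $O(h)$ in $L^2$.

Along a subsequence, $\Omega_n$ converges weakly to some $\Omega$. Put $\psi(z)=(iz)^{1-k}\widehat\Omega(z)$. Adding (\ref{v2}) and (\ref{b2}) and using weak lower semicontinuity, we obtain
\begin{equation}\label{Jq}
J_q(\psi):=\int q\,|1-\psi|^2+\frac1{2\pi}\int|z|^{2k-2}|\psi|^2\le\frac{\rho}{1-6\eta}.
\end{equation}

\emph{Step 3: the filter is positive.} Apply (\ref{bias}) to $g_0$. Since $|T-F_\theta|\le1$, we get $L(g_0;x)\le\|g_0\|+2$. Hence $\nu_x(I)\le C_0$, where $C_0$ does not depend on $q$. Consider
\[
\Phi_n(u)=\int v(y)\phi_0(y+hu,y)\,dy,\qquad\widetilde\Phi_n(u)=\int v(x)\phi_0(x,x-hu)\,dx .
\]
On any bounded interval and for large $n$, we have $\Phi_n^{(k)}=\Omega_n$ and $|\Phi_n-\widetilde\Phi_n|\le C_0h|u|\int|v'|$. Moreover, $\widetilde\Phi_n$ is nondecreasing, and both its size and its oscillation are at most $C_0$. By Helly's theorem, $\Omega=\Phi^{(k)}$ for a nondecreasing $\Phi$ with oscillation at most $C_0$. Therefore $\psi=\widehat\mu$, where $\mu=d\Phi$ is a positive measure of mass at most $C_0$.

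\emph{Step 4: exchanging $q$ and $\mu$.} Consider the positive measures of mass at most $C_0$ for which the second integral term in (\ref{Jq}) is at most $\rho/(1-6\eta)$. They form a convex and vaguely compact set. On it, $J_q(\widehat\mu)$ is finite, convex and lower semicontinuous in $\mu$, and affine in $q$. Under these conditions, Fan's minimax theorem \cite{fan} states that $\min_\mu\sup_q=\sup_q\min_\mu$. Hence a single $\mu$ satisfies (\ref{Jq}) for all $q\in\mathcal Q$. Taking the supremum over $q$, we get $J(\widehat\mu)\le\rho/(1-6\eta)$. This forces $\widehat\mu(0)=1$, so $\mu$ is a probability measure. Letting $\eta\to0$ gives $\gamma^+\le\rho$.

For an arbitrary estimator of $F^{(k)}$, Steps 1 and 2 remain valid, with $\omega$ defined directly from that estimator. Step 4, applied to $\Omega$ in a weakly compact ball of $L^2$, then gives the lower bound in (\ref{pins}). Signed kernels give the upper bound.

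Finally, let $\beta>2$. On $\mathcal S_\beta$ we have $|F|_2^2\le1+Q$, so the upper bound follows from the case $\beta=2$. By rescaling, we may assume that $\mathcal S_\beta$ contains a smooth family $\mathcal K$ as in Section \ref{ssat}, concentrated on some $[a,b]$. Let $T$ be proper and $\Delta=T-F_\theta$. Then $\|\Delta\|=\sup_{[a,b]}|\Delta|\le\int_a^b|\Delta'|$, by (\ref{poin}). For $k\ge2$ and any $D>0$, Taylor's formula on intervals of length $D$ gives
\[
\|\Delta'\|\le C_k\big(\|\Delta\|/D+D^{k-3/2}\|\Delta^{(k)}\|_2\big).
\]
Choosing $D$ large, we get $\|\Delta\|\le C\|\Delta^{(k)}\|_2$, which is immediate for $k=1$. Theorem \ref{tsat} now gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cpin}]
If $|1-\psi(t)|\le a|t|^\beta$, then $|\psi(t)|\ge(1-a|t|^\beta)_+$, with equality only if $\psi(t)=(1-a|t|^\beta)_+$. Hence the minimizers defining $\gamma$ have this form. As $\gamma^+$ is attained for $\beta\le2$, we have $\gamma^+=\gamma$ if and only if $(1-|t|^\beta)_+$ is a characteristic function. For $\beta\le1$ it is one, by P\'olya's criterion. For $\beta>1$ it is not, because
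\[
\int_0^1(1-t^\beta)\cos(2\pi t)\,dt=\frac\beta{2\pi}\int_0^1t^{\beta-1}\sin(2\pi t)\,dt<0 .
\]
The case $\beta>2$ follows by comparing rates.

Let $\beta=2$. If $J(\psi)<\infty$, then $\widetilde F$ has mean zero and a density $w$, and $J(\psi)=\frac14(\int u^2w)^2+\|w^{(k-1)}\|_2^2$. The remaining variational problem is classical (cf. \cite{epa} and Terrell \cite{ter}). For $w_0=(1-u^2)_+^k$ and $k=1,2,3$, we have $(-1)^{k-1}w_0^{(2k-2)}=P+\mu$ as distributions. Here $P$ is $1-u^2$, $4-12u^2$ and $72-360u^2$, respectively, and $\mu$ is a positive measure on $\{|u|\ge1\}$. If $w\ge0$ has the same mass and second moment as $w_0$, then
\[
\int w_0^{(k-1)}(w-w_0)^{(k-1)}=\int w\,d\mu\ge0 .
\]
Thus $\|w^{(k-1)}\|_2\ge\|w_0^{(k-1)}\|_2$, and rescaling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tada}]
Write $r_0=R_1(T;\mathcal L)$ and $r=R_1(T;\mathcal H_\beta)$, and assume that $r<\infty$. Every estimator satisfies the classical bounds $r_0\ge c/n$ and $r\ge cn^{-2\beta/(2\beta+1)}$ (cf. \cite[Chap.~2]{tsy}). Let $\Lambda$ and $D$ be large constants; the constants $C$ below do not depend on them. Put
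\[
b=(Dr)^{1/(2\beta)},\qquad A=b^{1+\beta},\qquad h=\Lambda^2nA^2 .
\]
Since $A^2=(Dr)^{1+1/\beta}$, it suffices to show that $r_0\ge c(nA)^{-2}$. If $h>1/20$, this follows from $r_0\ge c/n$. Assume then that $h\le1/20$. For large $D$, we have $nb^{2\beta+1}\ge1$, so that $b\le h/\Lambda^2$ and $r\le1/D$.

We shall add small random oscillations at scale $b$. To follow them, $T$ must be local, and then it must also respond to a wider bump that is invisible in the noise. By (\ref{comp}), this response survives when the oscillations are removed.

\emph{Step 1: perturbations.} Place in $[1/4,3/4]$ as many consecutive blocks of length $h$ as possible. Separately, place there as many consecutive cells $I_l$ of length $b$ as possible, and let $x_l$ be their midpoints. Fix a smooth $\zeta$ with $1_{[-1/8,1/8]}\le\zeta\le1_{[-1/4,1/4]}$. Given a block with midpoint $z$, define
\[
W_l(x)=\kappa A\,\zeta\Big(\frac{x-x_l}b\Big),\qquad g(x)=\Lambda A\,\zeta\Big(\frac{x-z}h\Big),
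\]
\[
F_{\theta,s,t}(x)=x+\theta\sigma^2(x)+\sum_ls_lW_l(x)+tg(x),
\]
where $|\theta|\le1/2$, $|s_l|\le1$ and $0\le t\le1$. Choose $\kappa=\kappa(\beta)\le1$ so that $\sum s_lW_l'$ has H\"older norm at most $1/8$. The H\"older norm of $g'$ is at most $C\Lambda(b/h)^{1+\beta}\le C/\Lambda\le1/8$. Thus $F_{\theta,s,t}\in\mathcal H_\beta$, with density at least $1/4$.

Since $\int(g')^2\le C/n$, the likelihood ratio of the sample under $F_{\theta,s,t}$ with respect to $F_{\theta,s,0}$ has bounded second moment. Hence, for any statistic $U$,
\begin{equation}\label{cont}
E_{\theta,s,t}|U|\le C\,(E_{\theta,s,0}U^2)^{1/2}.
\end{equation}
Let $4\theta$ and the $s_l$ be independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. For fixed $t$, let $\E_t$, $L_t$ and $\nu_x^t$ be the corresponding objects of Section \ref{sdef}. Note that $\E_0$ and $\Delta=T-F_{\theta,s,0}$ do not depend on the block.

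Call a cell good if $\E_0\int_{I_l}(\Delta')^2\le1000\,br$. The other cells have total length at most $1/1000$. Call a block good if it contains a good cell on which $g=\Lambda A$ and a good cell on which $g=0$. Any other block contains bad cells of total length at least $h/4-2b\ge h/8$. There are therefore at least $1/(5h)$ good blocks.

\emph{Step 2: the linear part is local.} The scores have mean zero and bounded variance, and $tg$ does not depend on $(\theta,s)$. We may thus replace $T-F_{\theta,s,t}$ by $\Delta$ in (\ref{bias}), and bound the result by (\ref{cont}).

Let $I_l$ be a good cell with left endpoint $y_l$. Then $\E_0(\Delta(x_l)-\Delta(y_l))^2\le1000\,b^2r=1000A^2/D$, and so
\[
L_t(W_l;x_l)-L_t(W_l;y_l)\ge\kappa A-CA/\sqrt D .
\]
Since $L_t$ is positive and $0\le W_l\le\kappa A1_{I_l}$, we get $\nu^t_{x_l}(I_l)\ge1-C/\sqrt D$. Also, $\E_0\Delta(x_l)^2\le r\le1/D$ by (\ref{poin}), so that
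\[
L_t(\sigma^2;x_l)\le\sigma^2(x_l)+C/\sqrt D .
\]
Now $\sigma^2\ge\sigma^2(x_l)-b$ on $I_l$, and $\sigma^2\ge3/16$ on $[1/4,3/4]$. For large $D$ and $\Lambda$, we conclude that
\begin{equation}\label{local}
\nu^t_{x_l}(I_l)\ge7/8,\qquad\nu^t_{x_l}\big([1/4,3/4]\setminus I_l\big)\le1/8 .
\end{equation}
In a good block, let $I_l$ and $I_{l'}$ be good cells on which $g=\Lambda A$ and $g=0$, respectively. Put $U=T(x_l)-T(x_{l'})$. As $\frac d{dt}\E_tT(x)=L_t(g;x)$, it follows from (\ref{local}) that
\begin{equation}\label{resp}
\E_1U-\E_0U\ge3\Lambda A/4 .
\end{equation}

\emph{Step 3: removing the oscillations.} We have $|\sum s_lW_l|\le6A\sigma^2$ and $6A\le1/4$. By (\ref{comp}),
\[
E_{\theta-6A,0,t}T(x)\le E_{\theta,s,t}T(x)\le E_{\theta+6A,0,t}T(x).
\]
Let $\Pi_0$ be the law of $\theta$. A shift by $6A$ changes $\Pi_0$ by at most $CA$ in total variation. Since $0\le T\le1$, we get
\[
\Big|\E_tT(x)-\int E_{\theta,0,t}T(x)\,d\Pi_0\Big|\le CA .
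\]
For large $\Lambda$, this and (\ref{resp}) give the first inequality in
\[
\frac{\Lambda A}2\le\int\big(E_{\theta,0,1}U-E_{\theta,0,0}U\big)\,d\Pi_0\le C\Big(\int\operatorname{Var}_{\theta,0,0}U\,d\Pi_0\Big)^{1/2}.
\]
The second is (\ref{cont}) applied to $U-E_{\theta,0,0}U$. By the Cauchy-Schwarz inequality, $\operatorname{Var}_{\theta,0,0}U$ is at most $h$ times the mean square error of $T'$ at $F_{\theta,0,0}\in\mathcal L$, integrated over the block. Summing over the good blocks, we obtain $r_0\ge c\Lambda^2A^2/h^2=c(\Lambda nA)^{-2}$. This proves (\ref{ada}). Since $\mathcal L\subset\mathcal H_\alpha$, (\ref{front}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ttaut}]
The minimizer is unique by strict convexity. Its running maximum, truncated at $1$, is admissible and has no larger energy, so $T_A$ is proper. Suppose that two polygons are ordered. The minimum and the maximum of their taut strings are admissible for the lower and the upper polygon, respectively, and have the same total energy as the two strings. By uniqueness, the strings are ordered too.

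For any admissible polygon $G$, minimality gives $\int T_A'(G'-T_A')\ge0$. Integrating by parts, we obtain
\begin{equation}\label{vi}
\|G'-T_A'\|_2^2\le\int G'(G'-T_A')\le2A\operatorname{TV}(G'),
\end{equation}
where $\operatorname{TV}$ is the total variation on $(0,1)$. It remains to choose $G$.

Let $f=F'$ with $F\in\mathcal H_\beta$, and let $c_{jl}$, $j<N$, be the coefficients of $\overline Y_n'$ in the orthonormal Haar basis $(\psi_{jl})$. Then $|Ec_{jl}|\le C2^{-j(\beta+1/2)}$, and Rosenthal's inequality gives $E(c_{jl}-Ec_{jl})^6\le Cn^{-3}$. For a large constant $C_1$, let $m=2^{j_0}$ be the least power of $2$ with
\[
m\ge\max\big(C_1A^{-1/(1+\beta)},\,1/(nA^2)\big).
\]
We may assume that $n$ is large, and then $j_0\le N$. Let $p_m$ be the histogram with $m$ bins. Define $G$ by $G(0)=0$ and
\[
G'=p_m+\sum_{j_0\le j<N}\sum_ld_{jl}\psi_{jl},\qquad d_{jl}=\operatorname{sign}(c_{jl})(|c_{jl}|-t_j)_+,\qquad t_j=\frac{A2^{j/2}}{(j-j_0+1)^2}.
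\]
Then $\|G-\overline Y_n\|\le\frac12\sum_jt_j2^{-j/2}\le A$, so $G$ is admissible. For large $C_1$, we have $|Ec_{jl}|\le t_j/2$, and thus $E|d_{jl}|^i\le Cn^{-3}t_j^{i-6}$ for $i=1,2$. Summing over $l$ and $j\ge j_0$,
\[
\sum_{j,l}\big(Ed_{jl}^2+A2^{j/2}E|d_{jl}|\big)\le\frac C{n^3A^4m}\le CA^2m^2 .
\]
For the histogram, we have $m^{-\beta}+\sqrt{m/n}\le2Am$. Hence $E\|p_m-f\|_2^2\le CA^2m^2$ and $E\operatorname{TV}(p_m)\le CAm^2$. Since $\operatorname{TV}(\psi_{jl})\le4\cdot2^{j/2}$, these bounds and (\ref{vi}) give
\[
E\|T_A'-f\|_2^2\le CA^2m^2\le C\big(A^{2\beta/(1+\beta)}+(nA)^{-2}\big).\qedhere
\]
\end{proof}

\end{document}
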